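# Adaptive synchronization with prescribed performance: a short stability proof under corrected gain conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashim, El-Ferik and Lewis (2017) state that their adaptive controller makes a network of unknown first-order agents on a strongly connected digraph uniformly ultimately bounded (UUB), provided two conditions on the gains $c$ and $k$ hold. Their argument takes for granted that the gain matrix $R$ of the error transformation is bounded. With that premise, the conclusion follows in a few lines for all positive gains. We then prove the premise by a maximum principle in two cases: the original $c$ and $k$ with sufficiently fast adaptation, and arbitrary adaptation rates with sufficiently large $c$. Both thresholds depend on the size of the unknown terms and on a compact set of initial states. Without the premise or some such correction, the published statement is false. We give a three-agent ring that meets its hypotheses and escapes in finite time.

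**Index Terms:** Prescribed performance, transformed error, multi-agent systems, distributed adaptive control, maximum principle.

## I. Introduction

Cooperative tracking asks a group of agents, each hearing only its neighbors, to follow a leader. Prescribed performance control (Bechlioulis & Rovithakis, 2008) adds a shrinking envelope, or funnel, for each local error. It enforces the funnel by feeding back a transformed error that is infinite on the boundary. A stability proof must therefore show that solutions keep away from that boundary.

Das and Lewis (2010) analyzed adaptive tracking on digraphs with a quadratic Lyapunov function. Hashim, El-Ferik and Lewis (2017), abbreviated HEL below, combined this approach with prescribed performance. Their Theorem 1 asserts UUB whenever

$$
k=\tfrac12c\,\underline\lambda(Q),\qquad c\,\underline\lambda(Q)>\tfrac12(x_M+1)\bar\lambda(P)\bar\lambda(A), \tag{1}
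$$

where $A,P,Q$ depend only on the graph and $x_M$ bounds the states. The proof treats $\bar\lambda(PR)$ as a constant, although $R$ is infinite on the funnel boundary. The inequality $\dot R<0$, which would justify this, is stated there without proof. El-Ferik, Hashim and Lewis (2018) use the same matrix lemmas, and we know of no other proof for this closed loop. Flaws in published graph Lyapunov equations are discussed by Zhang, Li, Qu and Lewis (2015).

Controllers without adaptive estimates are better understood. From funnel control (Ilchmann, Ryan, & Sangwin, 2002) and approximation-free synchronization (Bechlioulis & Rovithakis, 2017) we borrow the strategy of bounding the unknown terms inside the funnel and then excluding an approach to its boundary. Lee, Trenn and Shim (2021) and Gkesoulis, Psillakis, Karras and Bechlioulis (2026) bound agent states by examining an extremal node. Weighted maximum norms for M-matrices are classical (Berman & Plemmons, 1994). These results do not cover the HEL estimates, which are driven by the singular gain $R$.

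This paper keeps the HEL controller and proves UUB, from any compact set of initial states in the funnel, in three cases.

- **(a)** $R$ is bounded, as the original proof supposes. Condition (1) is then unnecessary.
- **(b)** The adaptation rates are arbitrary, and $c$ exceeds an explicit threshold.
- **(c)** The gains $c,k>0$ are arbitrary, for instance as in (1), and the adaptation rates exceed a threshold. This case uses the regressor $|x_i|$ (see Remark 1).

Cases (b) and (c) assume nothing about $R$, and their thresholds depend on the initial set and the size of the unknown terms. Each is proved by one first-exit argument, with no quadratic Lyapunov function, definiteness lemma or singular value estimate. We do not prove that (1) alone is sufficient, because it is not.

Sections II and III describe the graph and the problem. Section IV contains the theorem and its whole proof. Section V gives the counterexample, which that proof does not use, and Section VI concludes.

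**Notations:** $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the maximum norm or its induced matrix norm. The extreme singular values of a matrix are $\underline\lambda$ and $\bar\lambda$, and $\mathbf 1$ is the vector of ones. HEL equation numbers refer to arXiv:1802.08113v5.

## II. Basic Graph Theory

The digraph has $N$ nodes and adjacency matrix $A=[a_{ij}]$, where $a_{ij}\ge0$, $a_{ii}=0$, and $a_{ij}>0$ means that node $i$ hears node $j$. Put $d_i=\sum_ja_{ij}$ and $L=\operatorname{diag}\{d_i\}-A$. The weights $b_i\ge0$ of the links from the leader form $B=\operatorname{diag}\{b_i\}$. Throughout, the digraph is strongly connected and $B\ne0$. We write

$$
M=L+B,\qquad m=\|M\|_\infty .
$$

## III. Problem Formulation

The agents obey

$$
\dot x_i=A_{mi}x_i+B_{mi}u_i+f_i(x_i,t),\qquad x_i,u_i\in\mathbb R, \tag{2}
$$

where $f_i$ collects the unknown dynamics and disturbances. Given the leader state $x_0$, let $\tilde x=x-x_0\mathbf 1$ and $e=M\tilde x$. The performance functions are

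$$
\rho_i(t)=(\rho_{i0}-\rho_{i\infty})\exp(-\ell_it)+\rho_{i\infty},\qquad \rho_{i0}>\rho_{i\infty}>0,\quad \ell_i>0 .
$$

Fix $\bar\delta_i>\underline\delta_i>0$ and $\xi>0$, and put $s_i=e_i/\rho_i$. The *funnel* is the region where $|s_i|<\bar\delta_i$ for all $i$. The transformed error and the entries of $R=\operatorname{diag}\{r_i\}$ are those of HEL (21) and (23):

$$
\epsilon_i=\psi_i(s_i)=\frac{\operatorname{erf}(\xi s_i)}{2\sqrt\pi}\ln\chi_i,\qquad \chi_i=\frac{\underline\delta_i+|s_i|}{\bar\delta_i-|s_i|}, \tag{3}
$$

$$
r_i=\frac{\bar\delta_i+\underline\delta_i}{2\rho_i(\underline\delta_i+|s_i|)(\bar\delta_i-|s_i|)}=\frac{2+\chi_i+\chi_i^{-1}}{2\rho_i(\bar\delta_i+\underline\delta_i)}. \tag{4}
$$

The function $\psi_i$ is odd and $C^1$, and it tends to $\pm\infty$ as $s_i\to\pm\bar\delta_i$. It is not monotone, but

$$
|\psi_i(s_i)|>\tfrac12\ln(\bar\delta_i/\underline\delta_i)\quad\Longrightarrow\quad\psi_i'(s_i)>0. \tag{5}
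$$

Indeed, $\chi_i\ge\underline\delta_i/\bar\delta_i$, so the hypothesis forces $\chi_i>1$. For $s_i>0$, both factors in (3) are then positive and have positive derivatives. Oddness covers $s_i<0$.

Agent $i$ carries estimates $\hat W_i=(\hat\theta_i,\hat\sigma_i)^\top$. The closed-loop state $(s,\hat W)$ thus lies in $\mathcal D=\prod_i(-\bar\delta_i,\bar\delta_i)\times\mathbb R^{2N}$.

**Definition 1.** The closed loop is *UUB on a compact set* $\Omega\subset\mathcal D$ if every solution starting in $\Omega$ at a time $t_0\ge0$ exists for all $t\ge t_0$, and $\epsilon,\hat W,e,\tilde x,u$ are bounded independently of $t_0$ and of the starting point.

This gives the bounds in Definitions 1 and 2 of HEL with zero settling time. It also bounds the estimation errors whenever the true parameters are bounded.

## IV. Adaptive Control and Stability

**Assumption 1.** The leader is $C^1$, with $|x_0|\le X_0$ and $\dot x_0$ bounded. Each $f_i$ is continuous, locally Lipschitz in $x_i$, and bounded uniformly in $t$ on bounded sets of $x_i$.

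**Assumption 2.** The constants $A_{mi}$ and $B_{mi}\neq0$ are known.

Assumption 1 covers the HEL model $f_i=\theta_i(t)|x_i|+\sigma_i(t)$ with bounded parameters. Their bounds on $\dot\theta_i$ and $\dot\sigma_i$ are not needed.

**Lemma 1 (maximum principle).** *The matrix $M$ is invertible, and $q=M^{-1}\mathbf 1$ has positive entries. If $|z_j|\le Kq_j$ for all $j$ and $z_i=\pm Kq_i$, then $\pm(Mz)_i\ge K$.*

**Proof:** Suppose that $Mz\ge0$ and that $z$ has a negative minimum at node $i$. Every term of $(Mz)_i=\sum_ja_{ij}(z_i-z_j)+b_iz_i$ is nonpositive, hence zero. So $b_i=0$, and the neighbors of $i$ are minimizers too. Strong connectivity then gives $B=0$, a contradiction. Hence $Mz\ge0$ implies $z\ge0$, so $M$ is invertible and $q\ge0$. The identity $(d_i+b_i)q_i=1+\sum_ja_{ij}q_j$ gives $q_i>0$ and

$$
\pm(Mz)_i\ge(d_i+b_i)Kq_i-\sum_ja_{ij}Kq_j=K. \qquad\blacksquare
$$

Put $p_i=1/q_i$. The matrices in (1) are $P=\operatorname{diag}\{p_i\}$ and $Q=PM+M^\top P$. Lemma 1 with $z=\tilde x$ and $K=\max_j|\tilde x_j|/q_j$ shows that, in the funnel,

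$$
|\tilde x_i|\le q_i\max_j\bar\delta_j\rho_j(t),\qquad |x_i|\le x_M:=X_0+\|q\|_\infty\max_j\bar\delta_j\rho_{j0}. \tag{6}
$$

The regressor $\phi_i=(|x_i|,1)^\top$ therefore has norm at most $\phi_M=(1+x_M^2)^{1/2}$. The HEL control and update laws are

$$
u_i=-B_{mi}^{-1}(U_i+A_{mi}\tilde x_i),\qquad U_i=c\epsilon_i+\phi_i^\top\hat W_i, \tag{7}
$$

$$
\dot{\hat W}_i=k\Gamma_i(h_i-\hat W_i),\qquad h_i=k^{-1}p_i(d_i+b_i)r_i\epsilon_i\phi_i, \tag{8}
$$

with gains $c,k>0$ and adaptation rates $\Gamma_i>0$.

**Remark 1.** HEL (37) prints $x_i$ in the update of $\hat\theta_i$, whereas their Lyapunov computation and their vector version use its absolute value, as (8) does. Cases (a) and (b) and the counterexample hold for both versions. Case (c) is proved for (8).

Equations (2) and (7) give

$$
\dot x_i=-U_i+A_{mi}x_0+f_i,\qquad \rho_i\dot s_i=(M\dot x)_i-b_i\dot x_0-\dot\rho_is_i .
$$

By (6) and Assumption 1, there is a constant $G$, independent of $c,k,\Gamma_i$, such that in the funnel

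$$
|\dot x_i+U_i|\le G,\qquad |\rho_i\dot s_i+(MU)_i|\le G. \tag{9}
$$

Given a compact set $\Omega\subset\mathcal D$, choose three more constants, also independent of $c,k,\Gamma_i$:

- $W_0$, bounding every $\|\hat W_i\|$ on $\Omega$;
- $K_0$, with $K_0q_i>\frac12\ln(\bar\delta_i/\underline\delta_i)$ and $K_0q_i>\max_\Omega|\epsilon_i|$ for all $i$;
- $r_0$, bounding every $r_i$ when $|\epsilon_i|\le K_0q_i$ and $t\ge0$.

**Theorem 1.** *Let the network (2) satisfy Assumptions 1 and 2 and use the laws (7) and (8). The closed loop is UUB on the compact set $\Omega\subset\mathcal D$ in each of the following cases.*

*(a) A constant $\bar r$ bounds all $r_i$ along the solutions starting in $\Omega$, as happens if $\dot R\le0$.*

*(b) The rates $\Gamma_i>0$ are arbitrary and*

$$
c>\frac{G+m\phi_MW_0}{K_0}+\frac{m^2\phi_M^2r_0}{k}. \tag{10}
$$

*(c) The gains $c,k>0$ are arbitrary and $\min_i\Gamma_i>\Gamma^*$. The threshold $\Gamma^*$ depends only on $c,k,\Omega,G,x_M$, the graph and the performance parameters.*

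*In each case $|e_i(t)|<\bar\delta_i\rho_i(t)$ and (6) hold for all $t\ge t_0$.*

**Proof:** The closed loop is locally Lipschitz on $\mathcal D$, so a maximal solution that stays in a compact subset of $\mathcal D$ exists for all time. Variation of constants shows that, for $\lambda>0$,

$$
\dot y=\lambda(g-y)\quad\Longrightarrow\quad\|y(t)\|\le\max\Big\{\|y(t_0)\|,\ \operatorname*{ess\,sup}_{[t_0,t]}\|g\|\Big\}. \tag{11}
$$

*(a)* By (4), $\chi_i$ is bounded. Hence $|s_i|$ stays away from $\bar\delta_i$, and $\epsilon_i$ is bounded. Then $h_i$ is bounded, and so is $\hat W_i$ by (11). The solution therefore exists for all time, and (6) and (7) bound the remaining signals. All these bounds are uniform over $\Omega$ and $t_0$.

*(b)* Suppose there is a first time $T$ at which $|\epsilon_i|=K_0q_i$ for some $i$. The two signs are symmetric, so let $\epsilon_i(T)=K_0q_i$. On $[t_0,T]$ we have $\|h_j\|\le m\phi_Mr_0K_0/k$ for all $j$. Thus (11), (9), Lemma 1 and (10) give

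$$
\rho_i\dot s_i(T)\le-cK_0+m\phi_M\Big(W_0+\frac{m\phi_Mr_0K_0}{k}\Big)+G<0 .
$$

By (5), $\dot\epsilon_i(T)<0$. This is impossible when a level is first reached from below. Hence $r_i\le r_0$ throughout, and (a) applies.

*(c)* As in singular perturbation theory (Khalil, 2002, Ch. 11), subtract from $\hat W_i$ its quasi-steady value $h_i$. Then $U_i=\nu_i+\phi_i^\top\zeta_i$, where

$$
\zeta_i=\hat W_i-h_i,\qquad \nu_i=(c+\gamma_i)\epsilon_i,\qquad \gamma_i=k^{-1}p_i(d_i+b_i)(1+x_i^2)r_i>0 .
$$

Choose $Z$, and then $K\ge2G+2(1+m)\phi_MZ$, so that

$$
\|\zeta_j\|<Z,\qquad|\nu_j|<Kq_j\qquad(1\le j\le N) \tag{12}
$$

holds initially for every point of $\Omega$ and every $t_0$. Suppose that (12) first fails at time $T$.

If $|\nu_i(T)|=Kq_i$, we may again take the positive sign. By (9) and Lemma 1, at time $T$ we have $\dot s_i\le-K/(2\rho_{i0})$ and $|\dot x_i|\le K(q_i+1)$. As $K\to\infty$, the equation $\nu_i=Kq_i$ forces $s_i\to\bar\delta_i$, uniformly in $t$ and in $|x_i|\le x_M$. We may therefore fix $K$ in advance, independently of the $\Gamma_j$, so large that $\dot\epsilon_i(T)<0$ and

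$$
\begin{aligned}
\frac{\dot\gamma_i}{\gamma_i}&=\frac{2x_i\dot x_i}{1+x_i^2}-\frac{\dot\rho_i}{\rho_i}+\Big(\frac1{\bar\delta_i-s_i}-\frac1{\underline\delta_i+s_i}\Big)\dot s_i\\
&\le K(q_i+1)+\ell_i-\Big(\frac1{\bar\delta_i-s_i}-\frac1{\underline\delta_i+s_i}\Big)\frac K{2\rho_{i0}}<0 .
\end{aligned}
$$

Then $\dot\nu_i(T)<0$, the same contradiction as in (b).

It remains to exclude $\|\zeta_i(T)\|=Z$. On $[t_0,T]$ we have $|\epsilon_j|\le Kq_j/c$, and (9) bounds $\dot x$ and $\dot s$. Since $h_i$ is locally Lipschitz in $(s_i,x_i,\rho_i)$, it follows that $\|\dot h_i\|\le H$ almost everywhere, with $H$ independent of the $\Gamma_j$. Apply (11) to $\dot\zeta_i=-k\Gamma_i\zeta_i-\dot h_i$. If $\Gamma_i>\Gamma^*:=H/(kZ)$, this gives $\|\zeta_i(T)\|<Z$.

So (12) never fails. Hence $|\epsilon_j|\le Kq_j/c$ throughout, the $r_j$ are uniformly bounded, and (a) applies. $\blacksquare$

**Remark 2.** A design satisfying (1) can be made UUB on $\Omega$ in either of two ways. One may keep $c$ and $k$ and increase the $\Gamma_i$. Alternatively, one may keep the $\Gamma_i$ and the relation $k=c\,\underline\lambda(Q)/2$, and increase $c$ until (10) holds. In both cases (6) gives $\limsup_{t\to\infty}|\tilde x_i|\le q_i\max_j\bar\delta_j\rho_{j\infty}$, a bound independent of $\Omega$ and $G$.

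**Remark 3.** For $x_i\in\mathbb R^n$, invertible $B_{mi}$ and $\phi_i=(\|x_i\|_\infty,1)^\top$, the estimates (6) and (9) hold in each coordinate. The proofs of (a) and (b) then apply with indices ranging over nodes and coordinates.

## V. Example: Finite Escape under the Original Conditions

Take the directed ring with $a_{21}=a_{32}=a_{13}=\frac12$ and $b_1=b_2=b_3=\frac12$. Let

$$
\dot x_i=u_i+\sigma_i(t),\qquad \bar\delta_i=1,\quad\underline\delta_i=\tfrac12,\quad\rho_i=\rho,\quad\Gamma_i=\Gamma .
$$

Here $\rho$ has initial value $\rho_0$ and rate $\ell$, the parameter $\xi>0$ is fixed, and the leader is $x_0\equiv2\rho_0$.

Then $q_i=2$, and $0<x_i<x_M=4\rho_0$ in the funnel. The two update laws of Remark 1 therefore coincide. The matrix $Q$ has eigenvalues $\frac12,\frac54,\frac54$, and (1) reads $k=c/4$, $c>(x_M+1)/4$.

**Proposition 1.** *Let $\rho_0$ be sufficiently small. For any $c,k>0$ and every sufficiently large $\Gamma$, there is a bounded $C^1$ disturbance $\sigma$ with bounded derivative such that, starting from $e(0)=0$ and $\hat W(0)=0$, the estimate $\hat\sigma$ becomes unbounded in finite time.*

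The idea is that fast errors bounce off the funnel boundary almost elastically, and each bounce accelerates the next agent. Approximating steep potentials by hard walls is a known technique (Rapoport, Rom-Kedar, & Turaev, 2007). The estimate needed here is proved directly.

**Proof:** Let a prime denote differentiation in $\tau=\int_0^t dt/\rho$. Define the odd function

$$
F(y)=\tfrac14\Big(\frac1{1/2+|y|}+\frac1{1-|y|}\Big)\psi(y),
$$

which acts on vectors componentwise. With $v=M(\sigma(1)-\hat\sigma)$, the closed loop gives

$$
s'=v+\alpha,\qquad v'=-\Gamma MF(s)+\beta, \tag{13}
$$

$$
\alpha=M\big(\sigma-\sigma(1)-c\epsilon-\operatorname{diag}\{x_i\}\hat\theta\big)-\dot\rho s,\qquad \beta=k\Gamma\rho M\hat\sigma .
$$

Put $J=\Gamma\int_0^\tau\sum_i|F(s_i)|\,d\tau$. By (8), $|\hat\sigma_i|\le J$ and $|\hat\theta_i|\le x_MJ$. Our disturbance will satisfy $\|\sigma(t)-\sigma(1)\|_\infty\le1$ for $t\ge1$. For such $t$,

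$$
\|\alpha\|_\infty\le\tfrac32\big(1+c\|\epsilon\|_\infty+x_M^2J\big)+\ell\rho_0,\qquad\|\beta\|_\infty\le\tfrac32k\Gamma\rho_0J. \tag{14}
$$

The relabeling $\Sigma(y_1,y_2,y_3)=-(y_3,y_1,y_2)$ commutes with $M$ and $F$, so it preserves the form of (13).

*Step 1: hard walls.* Start from $s=(\frac12,s_2,s_3)$ with velocity $v=(1,a,-b)$. Move at constant velocity until $s_1=1$, at time $\frac12$, and there change the velocity to $(-1,1+a,-b)$. Stop when the third coordinate equals $-\frac12$, at time $T=(s_3+\frac12)/b$, assumed larger than $\frac12$. Applying $\Sigma$ and dividing the velocity by $b$ returns a state of the initial form. This defines the map

$$
\Pi(s_2,s_3,a,b)=\Big(T-\tfrac32,\ \ \tfrac12-s_2-(1+a)T,\ \ \frac1b,\ \ \frac{1+a}b\Big).
$$

Let $\mu\approx1.3247$ be the real root of $\mu^3=\mu+1$. Then $\Pi$ has the fixed point

$$
\Big(T^*-\tfrac32,\ \mu T^*-\tfrac12,\ \mu^{-1},\ \mu\Big)\approx(-0.887,\ 0.312,\ 0.755,\ 1.325),
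$$

where $T^*=\frac52(1+\mu+\mu^2)^{-1}\approx0.613$. The Jacobian there is block triangular, with diagonal blocks

$$
\begin{bmatrix}0&\mu^{-1}\\-1&-\mu\end{bmatrix},\qquad\begin{bmatrix}0&-\mu^{-2}\\\mu^{-1}&-1\end{bmatrix}.
$$

Since $\mu^3<4$, their eigenvalues are nonreal, with moduli $\mu^{-1/2}$ and $\mu^{-3/2}$. The fixed point is thus attracting, and it has a compact neighborhood $\mathcal K$ with $\Pi(\mathcal K)\subset\operatorname{int}\mathcal K$.

Take $\mathcal K$ so small that $b>1.3$ and $0.6<T<0.7$ on it. We also require that its paths, continued to time $\frac34$, satisfy $s_1\ge\frac12$ and $|s_2|,|s_3|<0.9$, as the path of the fixed point does.

*Step 2: one true passage.* Consider

$$
s'=v+\bar\alpha,\qquad v'=-\omega MF(s)+\bar\beta, \tag{15}
$$

started from a state represented in $\mathcal K$. Here $0<\omega\le\eta$, and the measurable inputs satisfy $\|\bar\alpha\|_\infty,\|\bar\beta\|_\infty\le\eta$. We claim that there are $\eta,C_0>0$, depending only on $\xi$, with the following properties.

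1. The solution exists on $[0,\frac34]$, with $\|\epsilon\|_\infty\le C_0/\sqrt\omega$ and $\omega\int_0^{3/4}\sum_i|F(s_i)|\le3$.
2. It reaches $s_3=-\frac12$ in this interval. At that time $-v_3\ge\frac54$, and the relabeled, normalized state is again in $\mathcal K$.

Follow the solution on $[0,\frac34]$ as long as $s_1\ge\frac14$ and $|s_2|,|s_3|\le0.95$. All estimates below are uniform in the starting point and the inputs as $\eta\to0$.

Since $F\ge0$ on $[\frac14,1)$, the impulse $I(\tau)=\omega\int_0^\tau F(s_1)$ is nondecreasing. Moreover,

$$
v=v(0)-I\,(1,-\tfrac12,0)+O(\eta),\qquad s_1'=1-I+O(\eta). \tag{16}
$$

Multiply the second equation by $I'$ and integrate. With $\Phi(y)=\int_{1/2}^yF$, this gives

$$
\omega\Phi(s_1)=I\big(1-\tfrac12I+O(\eta)\big). \tag{17}
$$

As $\Phi$ is bounded below, we obtain $I\le2+O(\eta)$ and $\omega\Phi(s_1)\le1$.

Let $\Lambda=-\ln(1-y)$. As $y\to1$, the functions $\psi,F,\Phi$ are of exact orders $\Lambda$, $\Lambda/(1-y)$ and $\Lambda^2$. Hence $s_1$ cannot reach $1$, and the bounds in property 1 hold on the interval considered. Also $F/\Phi\to\infty$ as $y\to1$.

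Now fix $\kappa\in(0,\frac14)$ and let $\eta\to0$.

- Up to time $\frac12-\kappa$, (16) gives $s_1\le1-\kappa/2$. Hence $I\to0$ there.
- The inequality $I<\kappa$ cannot last until time $\frac12+\kappa$, since (16) would then give $s_1>1$.
- While $\kappa\le I\le2-\kappa$, (17) gives $\omega\Phi(s_1)\ge\kappa/2$. Thus $s_1\to1$ and $I'=(F/\Phi)\,\omega\Phi\to\infty$. This range is crossed in time $o(1)$.

So $I\to0$ before time $\frac12$ and $I\to2$ after it, uniformly away from $\frac12$. By (16), $s$ converges uniformly to the path of Step 1, and $v$ converges to its velocity away from the impact. For small $\eta$, the provisional restrictions on $s$ are therefore never reached, which proves property 1. Property 2 follows from $s_3'=-b+O(\eta)$, $b>1.3$ and $\Pi(\mathcal K)\subset\operatorname{int}\mathcal K$.

*Step 3: iteration.* Call a time $t\ge1$ *regular with speed $z>0$* if $J\le12z$ and, after applying a power of $\Sigma$,

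$$
s_1=\tfrac12,\qquad v_1=z,\qquad(s_2,s_3,v_2/z,-v_3/z)\in\mathcal K .
$$

From such a time, multiply the elapsed $\tau$ by $z$ and divide $v$ by $z$. Then (13) becomes (15), with $\omega=\Gamma/z^2$, $\bar\alpha=\alpha/z$ and $\bar\beta=\beta/z^2$.

As long as these inputs are bounded by $\eta$, property 1 applies, since we may extend them by zero afterwards. It gives $J\le15z$ and $\|\epsilon\|_\infty\le C_0z/\sqrt\Gamma$. These two bounds also hold at the starting time. By (14),

$$
\|\bar\alpha\|_\infty\le23x_M^2+\frac{3cC_0}{2\sqrt\Gamma}+\frac{2+\ell\rho_0}z,\qquad\|\bar\beta\|_\infty\le\frac{23k\Gamma\rho_0}z .
$$

Take $\rho_0$ small, then $\Gamma$ large, then $z_0$ large, so that both right-hand sides and $\omega$ are at most $\eta/2$ for $z\ge z_0$. By continuity, the inputs never reach $\eta$ during the passage.

A regular time with speed $z\ge z_0$ is therefore followed, within $\tau$-time $1/z$, by one with speed at least $\frac54z$. The condition on $J$ is preserved because $15z=12\cdot\frac54z$. The passage times have a finite sum, and $dt\le\rho_0\,d\tau$. Hence $v$, and with it $\hat\sigma$, becomes unbounded in finite time.

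*Step 4: the disturbance.* Choose a smooth path $s(t)$ in $[-0.9,0.9]^3$, for $0\le t\le1$, with

$$
s(0)=0,\qquad s(1)=\big(\tfrac12,\ T^*-\tfrac32,\ \mu T^*-\tfrac12\big),\qquad \rho(1)\dot s(1)=V(1,\mu^{-1},-\mu).
$$

This path determines $x$, then $\hat W$ through (8) with $\hat W(0)=0$, and then $u$ through (7). Set $\sigma=\dot x-u$ on $[0,1]$, so that the path solves the closed loop. Extend $\sigma$ as a $C^1$ function with bounded derivative and $\|\sigma(t)-\sigma(1)\|_\infty\le1$ for $t\ge1$.

At $t=1$, both $J$ and $\alpha$ are bounded independently of $V$. Thus $v/V\to(1,\mu^{-1},-\mu)$ there as $V\to\infty$. For large $V$, the time $t=1$ is regular with speed at least $z_0$, and Step 3 applies. $\blacksquare$

**Remark 4.** With $c,k$ chosen as in (1), this example satisfies Assumptions 1 and 2 and both gain conditions of HEL. Yet it is not UUB on any set containing the zero initial state. It also shows that neither threshold in Theorem 1 can be made independent of $G$.

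**Remark 5.** Proposition 1 of HEL asserts that $PRM+M^\top RP$ is positive definite for every positive diagonal $R$. On this ring, the leading $2\times2$ minor is $r_1r_2-r_2^2/16$, which is negative when $r_2>16r_1$. The proof in Section IV avoids this difficulty because it examines one node at a time.

## VI. Conclusion

Stability of the HEL controller reduces to a bound on $R$. On any compact set of initial states in the funnel, a maximum principle supplies that bound when the feedback gain or the adaptation rates are large enough relative to the unknown terms. The published gain conditions alone do not supply it. We have not settled whether a threshold on $c$ that depends on the $\Gamma_i$, but not on the size of the unknown terms, is sufficient.
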